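# Boundary Estimation in Random Sensor Networks: Optimal Energy Exponents and a Critical Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor network spends energy both to find a boundary and to describe it. This paper determines, up to a factor $n^{o(1)}$, the least energy in bit-meters that any interactive protocol needs to reach a given mean-square error. The $n$ sensors are placed uniformly at random in a cube of dimension $d\ge2$. Each takes one measurement in Gaussian noise of fixed variance, and they communicate over error-free links for polynomially many time slots. The field is piecewise constant. Its boundary lies on a bounded number of Hölder-$\alpha$ graphs, $\alpha\ge1$, which may come arbitrarily close to one another. Reaching the centralized minimax error, up to logarithmic factors, costs

$$n^{\max(d-1,\;\alpha-1)/(\alpha+d-1)+o(1)}.$$

The length of the boundary's description therefore governs this energy only when $\alpha\le d$. For smoother boundaries the search for thin regions dominates, and as $\alpha$ grows the exponent approaches that of transmitting all the data.

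## 1 Introduction

Boundary estimation asks a network of noisy sensors to locate the interfaces between the homogeneous regions of a field and to report them to a remote destination. The central design question is how much communication energy a given accuracy requires. For planar boundaries of Lipschitz type, Nowak and Mitra [12] proposed the law

$$\mathrm{MSE}\sim\frac1{\mathrm{Energy}}$$

and gave a hierarchical estimator that nearly attains it. They derived the law by counting the messages that describe the boundary, and noted that this count omits the cost of deciding where the boundary is. They also suggested exploiting smoother boundaries, which have shorter descriptions and can be estimated more accurately. We show that for sufficiently smooth boundaries the omitted cost is the dominant one.

A rough count indicates what to expect. Suppose that $n$ sensors are scattered over $[0,1]^d$, that the boundary has Hölder smoothness $\alpha$, and that the target mean-square error (MSE) is $\varepsilon$. There are three costs.

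*Description.* Specifying the boundary to accuracy $\varepsilon$ takes about $\varepsilon^{-(d-1)/\alpha}$ bits.

*Corroboration.* A region of volume $\varepsilon$ can lie anywhere, so about $1/\varepsilon$ sensors must be consulted. One noisy reading is inconclusive and must be combined with others from the same region. If the region is a slab of thickness $\varepsilon$, the nearest such reading is typically at distance

$$\rho(\varepsilon)=\max\big\{n^{-1/d},\ (n\varepsilon)^{-1/(d-1)}\big\}.\tag{1}$$

This suggests a cost of $\rho(\varepsilon)/\varepsilon$ bit-meters.

*Comparison.* Sensors inside a cube of volume $\varepsilon$ cannot tell that their common value is unusual without contact with the outside. This suggests a cost of $\varepsilon^{1/d}/\varepsilon$, unless the destination can broadcast to the whole network.

We prove that these three costs give the whole answer for piecewise constant fields with boundedly many smooth boundary pieces and no minimum region width. In the model of Section 2, and up to a factor $n^{o(1)}$,

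$$\mathrm{Energy}\ \sim\ \varepsilon^{-(d-1)/\alpha}+\frac{\rho(\varepsilon)}{\varepsilon}+\varepsilon^{-(d-1)/d}.$$

The last term is absent if the destination can broadcast. The formula holds for every sufficiently small $\varepsilon$, down to a polylogarithmic multiple of the centralized minimax rate. The lower bounds cover arbitrary interaction, feedback from the destination, and signaling by silence or timing. The upper bounds come from a hierarchical protocol that needs only an upper bound on $\alpha$.

### 1.1 Related Work

Without communication constraints, the minimax rate for Hölder-$\alpha$ boundaries is

$$\varepsilon_n=n^{-\alpha/(\alpha+d-1)};$$

see Korostelev and Tsybakov [10], and Donoho [6] for multiscale estimators. Nowak and Mitra [12] brought dyadic partitions into sensor networks and separated in-network from out-of-network costs. We keep that accounting. Their method was extended to piecewise smooth fields in [13]. Backcasting [18] uses feedback from a fusion center to activate sensors selectively, and it motivates our broadcast model. These papers analyze particular schemes. We know of no earlier determination of the energy needed for smooth boundaries that is valid over all protocols.

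Work on adaptive sampling [5, 9] counts measurements and lets them be combined for free. It therefore does not see the distance $\rho(\varepsilon)$. Arias-Castro, Candès and Durand [1] study centralized detection of anomalous clusters, including thin ones, and ask in their Section 4.3 how communication constraints affect that problem.

Our main lower bound builds on the hide-and-seek problem of Shamir [16] and the sparse-mean lower bound of Braverman, Garg, Ma, Nguyen and Woodruff [4]. Lemma 4 below is a variant of the distributed data processing inequality of [4]. It uses their truncation idea and the product structure of transcripts [3]. The additional step here is geometric: the network is divided into parties at the largest scale at which no party sees more than a few sensors of the hidden region. Converting bits across spatial cuts into bit-meters goes back at least to Grover [7]. Yang [19] recently used such a conversion for high-dimensional halfspace learning at constant excess risk.

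Our protocol uses several known devices: the halving algorithm [11], applied to distributed learning in [2]; predictors that may abstain [15]; the $\varepsilon$-net argument [8]; and tours along space-filling orders [14].

## 2 Problem Formulation and Approach

Fix integers $d\ge2$ and $K\ge2d$, and real numbers $\alpha\ge1$, $L\ge1$ and $\sigma>0$. Put $r=\lceil\alpha\rceil-1$. Constants $c,C,C_0,\dots$ depend only on these parameters, and $c,C$ may change from line to line. The notation $\tilde O$ hides such a constant and a power of $\log n$. Throughout, $n$ is sufficiently large.

**Fields.** Call $g:[0,1]^{d-1}\to\mathbb R$ *Hölder-$\alpha$* if its partial derivatives of order at most $r$ are bounded by $L$, and those of order $r$ are Hölder continuous with exponent $\alpha-r$ and constant $L$. Write $y_{-a}$ for the point $y$ with coordinate $a$ deleted. The class $\mathcal F_\alpha$ consists of the fields

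$$\theta(y)=\phi\Big(\mathbf 1\{y_{a_1}\le g_1(y_{-a_1})\},\dots,\mathbf 1\{y_{a_K}\le g_K(y_{-a_K})\}\Big),\qquad y\in[0,1]^d.\tag{2}$$

The axes $a_k$, the Hölder-$\alpha$ functions $g_k$ and the table of levels $\phi:\{0,1\}^K\to[-1,1]$ are all unknown. Let $\Gamma$ be the union of the $K$ graphs. The graphs may touch or cross. In particular, $\mathcal F_\alpha$ contains the indicator of every axis-parallel box, up to null sets.

**Measurements.** The positions $z_1,\dots,z_n$ are independent and uniform on $[0,1]^d$. Sensor $i$ observes $x_i=\theta(z_i)+\sigma\zeta_i$, with independent standard Gaussian $\zeta_i$. We use random positions because a lattice cannot locate an axis-parallel boundary more finely than its spacing.

**Protocols.** The nodes are the sensors and a destination. All nodes know the positions and share a random variable $\omega$ that is independent of the data. There are $n^{d+2}$ time slots; any larger fixed power of $n$ gives the same results. In each slot a node may send a nonempty binary string to any other node, as a function of all it knows. Links are error-free, and silence and computation cost nothing.

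A bit sent between two sensors costs their distance. The sum of these charges is the *in-network cost*. A bit sent to or from the destination costs $1$. The sum of these is the *out-of-network cost*. Energy is the total of the two. This is the *point-to-point model*. In the *broadcast model*, the destination may also send a bit to all sensors at once, at cost $1$.

The destination outputs a function $\hat\theta$, and $\mathrm{MSE}=\mathbb E\int(\hat\theta-\theta)^2$. Expectations are over positions, noise and $\omega$. We write $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$ for the suprema of the two expected costs over the class of fields.

**Approach.** The protocol descends a dyadic tree. In each cube it commits to an estimate outside a few narrow bands and passes the bands to the children. Since a thin region may lie anywhere, each commitment is first checked against randomly chosen clusters of every size.

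The protocol has an accuracy parameter $\eta\in[\varepsilon_n,1]$. Set $\ell=(n\eta)^{-1/(d-1)}$, which lies in $[1/n,1]$. The inequality $\eta\ge\varepsilon_n$ gives

$$n\ell^{\alpha+d-1}\le1,\qquad \eta^{-(d-1)/\alpha}\le n\eta.\tag{3}$$

Let $J=\lceil\log_2n\rceil+1$. In the protocol and its analysis, a *cube* is a half-open dyadic cube of side at least $2^{-J}$. A cube is *small* if its side is at most $\ell$, and *large* otherwise.

A *template* is a function of the form (2) with levels in $n^{-1}\mathbb Z\cap[-1,1]$, in which each $g_k$ is replaced by a polynomial $\tilde g_k$ of degree at most $r$ with coefficients in $2^{-(r+1)J}\mathbb Z\cap[-C_0,C_0]$. The set $\mathcal D$ of templates has at most $n^C$ elements. For a template $h$ and a width $w>0$, define

$$h^w(y)=\begin{cases}*&\text{if }|y_{a_k}-\tilde g_k(y_{-a_k})|\le w\text{ for some }k,\\ h(y)&\text{otherwise.}\end{cases}$$

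Set $h^0=h$. The symbol $*$ means "abstain". It counts as a value when we say that $h^w$ is constant on a set.

By Taylor expansion and rounding, there are constants $C_0,C_1\ge1$ with the following property. For every $\theta\in\mathcal F_\alpha$ and every cube $Q$ of side $s$, some template $h_Q$ has the same axes as $\theta$, levels within $1/n$ of those of $\theta$, and $|g_k-\tilde g_k|\le C_1s^\alpha$ on the corresponding projection of $Q$. Let

$$W=\{0\}\cup\{C_12^{-i}:0\le i\le(r+1)J\},$$

and let $w(s)$ be the least element of $W$ that is at least $C_1s^\alpha$. Then $w(s)\le2C_1s^\alpha$, and

$$|\theta-h_Q|\le1/n\quad\text{on }Q\setminus\{h_Q^{w(s)}=*\}.\tag{4}$$

Put $q=\lceil C_2\log n\rceil$ and $T=C_3\log^3n$, where first $C_2$ and then $C_3$ are chosen large. Each sensor rounds its measurement to the nearest point $x_i'$ of $n^{-1}\mathbb Z\cap[-n,n]$.

A *visit* processes a cube $Q$ of side $s$ together with an unresolved region $U\subset Q$. The first visit has $Q=U=[0,1)^d$. For a cube $B\subset Q$, a function $f$, and a function $h$ that may abstain, put

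$$\Delta_B(f,h)=\sum_{i:\ z_i\in B\cap U,\ h(z_i)\ne*}\big(f(z_i)-h(z_i)\big)^2.$$

A visit has five steps.

1. **Select.** Using fresh shared coins, select each cube $B\subset Q$ independently with probability $p=\min\{1,(n\eta s^{d-1})^{-1}\}$. The *cluster* of $B$ is the set of sensors in $B\cap U$.

2. **Report.** Each selected nonempty cluster computes a least-squares fit $f_B$ to its values $x_i'$. The fit is over $\mathcal D$ if $B$ is small, and over the constant templates if $B$ is large. The report $(B,f_B)$ stays at one sensor of the cluster, its *clusterhead*. The report *rejects* $h^w$ if $\Delta_B(f_B,h^w)>4T$ and, in addition, either $B$ is small or $h^w$ is constant on $B$.

3. **Eliminate.** Try the widths $w\in W$ in increasing order, starting each with $V=\mathcal D$. While some report rejects $h^w$ for more than a tenth of the $h\in V$, send one such report to the destination and delete these $h$ from $V$. Stop at the first width for which $V$ remains nonempty.

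4. **Vote.** Draw $h_1,\dots,h_q$ independently and uniformly from $V$. Call $(w;h_1,\dots,h_q)$ the *committee*. Its vote $\hat h(y)$ is $*$ if at least $q/3$ of the $h_j^w$ abstain at $y$. Otherwise it is the lower median of the values of those that do not abstain.

5. **Refine.** Put $U'=U\cap\{\hat h=*\}$ and set $\hat\theta=\hat h$ on $U\setminus U'$. If $w\le\eta$ or $s=2^{-J}$, set $\hat\theta=0$ on $U'$. Otherwise visit $(Q',U'\cap Q')$ for each of the $2^d$ children $Q'$ of $Q$.

Step 3 always finds a width, because at $w=C_1$ a template with $\tilde g_1=0$ abstains everywhere and cannot be rejected. At each width only $O(\log|\mathcal D|)=O(\log n)$ reports are sent. The routing of messages is specified in Section 7.4.

## 3 Accuracy of the Protocol

**Theorem 1.** *For every $\eta\in[\varepsilon_n,1]$, the protocol has $\mathrm{MSE}=\tilde O(\eta)$, uniformly over $\mathcal F_\alpha$.*

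The proof is in Sections 7.1–7.3. After elimination, the vote agrees with the field on every selected cluster that can judge it reliably. A vote with large total error would disagree with the field on many such clusters, and one of them would have been selected. This holds whether the error is concentrated in a blob, spread along a thin sheet, or caused by a slightly wrong level.

The constants in the protocol can be chosen to depend on $\alpha$ only through $r$, and any larger fixed value of $r$ also works. Hence, for a given $\eta$, one protocol meets our upper bounds for every $\alpha\in[1,r+1]$ for which $\eta\ge\varepsilon_n$.

## 4 The Optimal Accuracy-Energy Trade-off

Let $\mathcal E^*(n,\varepsilon)$ be the infimum of the worst-case expected energy over all point-to-point protocols with $\mathrm{MSE}\le\varepsilon$ on $\mathcal F_\alpha$. Define $\mathcal E^*_{\rm b}(n,\varepsilon)$ in the same way for the broadcast model. Write $F\approx G$ if

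$$e^{-C(\log n)^{2/3}}\,G\le F\le(\log n)^C\,G.$$

**Theorem 2 (main result).** *In the setting of Section 2 there is a constant $C$ such that, whenever $(\log n)^C\varepsilon_n\le\varepsilon\le1/C$,*

$$\mathcal E^*_{\rm b}(n,\varepsilon)\approx\varepsilon^{-(d-1)/\alpha}+\frac{\rho(\varepsilon)}\varepsilon,\tag{5}$$

$$\mathcal E^*(n,\varepsilon)\approx\varepsilon^{-(d-1)/\alpha}+\frac{\rho(\varepsilon)}\varepsilon+\varepsilon^{-(d-1)/d}.\tag{6}$$

The upper bounds follow from Theorem 1 and Propositions 3 and 4 below, with $\eta$ equal to $\varepsilon$ divided by a suitable power of $\log n$. The lower bounds follow from Proposition 3 and Theorem 5.

### 4.1 Out-of-network Cost

The protocol refines only cubes that meet $\Gamma$, and it stops at side about $\eta^{1/\alpha}$. Each visit exchanges a polylogarithmic number of bits with the destination.

**Proposition 3.** *In either model, the protocol has $\mathcal E_{\rm out}=\tilde O(\eta^{-(d-1)/\alpha})$. Conversely, every protocol with $\mathrm{MSE}\le\varepsilon\le1/C$ on $\mathcal F_\alpha$ has $\mathcal E_{\rm out}\ge c\,\varepsilon^{-(d-1)/\alpha}/\log n$.*

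### 4.2 In-network Cost

Raw measurements are pooled only within small cubes, and so they travel a distance $O(\ell)$. A large cluster needs only a running sum.

**Proposition 4.** *In the broadcast model, the protocol can be run with*

$$\mathcal E_{\rm in}=\tilde O\big(\eta^{-(d-1)/\alpha}+\rho(\eta)/\eta\big).$$

*In the point-to-point model, the same bound holds with the additional term $\tilde O(\eta^{-(d-1)/d})$.*

The corroboration and comparison costs are forced by very simple fields.

**Theorem 5.** *Let $1/n\le\varepsilon\le1/C$.*

*(a) Suppose that a protocol, in either model, has $\mathrm{MSE}\le\varepsilon$ for the zero field and for the indicators of all slabs $\{a<y_d\le a'\}$. Then its worst-case costs over these fields satisfy*

$$\mathcal E_{\rm out}+\frac{\mathcal E_{\rm in}}{\rho(\varepsilon)}\ \ge\ \frac1\varepsilon\,e^{-C(\log n)^{2/3}}.\tag{7}$$

*(b) Every point-to-point protocol with $\mathrm{MSE}\le\varepsilon$ on $\mathcal F_\alpha$ has worst-case expected energy at least $c\,\varepsilon^{-(d-1)/d}$.*

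Since $\rho(\varepsilon)\le1$, multiplying (7) by $\rho(\varepsilon)$ gives the lower bound for the term $\rho(\varepsilon)/\varepsilon$ in (5) and (6).

## 5 Consequences

**Corollary 6.** *At the accuracy $\varepsilon=(\log n)^C\varepsilon_n$ of Theorem 2, the least energy in both models is*

$$n^{\max(d-1,\;\alpha-1)/(\alpha+d-1)+o(1)}.$$

Indeed, up to logarithms the three terms in (6) are the powers of $n^{1/(\alpha+d-1)}$ with exponents $d-1$, $\alpha-1$ and $\alpha(d-1)/d$. The third exponent always lies between the other two, and all three agree at $\alpha=d$.

In the plane the orders are as follows, with factors $n^{o(1)}$ omitted.

| $\alpha$ | Minimax MSE | Bits of description | Least energy |
|---|---|---|---|
| 1 | $n^{-1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| 2 | $n^{-2/3}$ | $n^{1/3}$ | $n^{1/3}$ |
| 3 | $n^{-3/4}$ | $n^{1/4}$ | $n^{1/2}$ |
| 5 | $n^{-5/6}$ | $n^{1/6}$ | $n^{2/3}$ |

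The energy rises after $\alpha=2$ because the smaller target error obliges the network to find thinner regions.

For planar point-to-point networks, (6) can be inverted within its range of validity to give

$$\mathrm{MSE}\ \sim\ \mathrm{Energy}^{-\min(\alpha,2)}+\frac1{\sqrt{n\cdot\mathrm{Energy}}}.$$

At $\alpha=1$ this is the law of [12], now valid against all protocols. The exponent improves up to $\alpha=2$. Further smoothness lowers the error floor $\varepsilon_n$ but does not improve the curve.

Theorem 5(a) also applies to parametric boundaries. A region between two horizontal lines is described by two numbers, yet estimating it with MSE $n^{-1+o(1)}$ takes energy $n^{1-o(1)}$. Section 7.6 shows that the same obstruction occurs on the lattice used in [12].

## 6 Conclusions and Open Problems

We have determined the energy exponent of boundary estimation over $\mathcal F_\alpha$ for every $d\ge2$ and $\alpha\ge1$. At minimax accuracy, up to factors $n^{o(1)}$, finding the boundary costs no more than describing it exactly when $\alpha\le d$.

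The corroboration bound relies on the possibility of thin regions and on each sensor having a single noisy reading. We do not claim it for a single boundary graph, for regions of guaranteed width, or for sensors deliberately placed in tight groups. The protocol is designed to minimize communication, and its dictionary, although of polynomial size, is large. The exact subpolynomial factor in Theorem 2 remains open, as do the corresponding laws for piecewise smooth fields and for noise that grows with $n$.

## 7 Appendix

In Sections 7.1–7.4 the field $\theta\in\mathcal F_\alpha$ is fixed, and *with high probability* means with probability $1-O(n^{-d-2})$. There are $O(n^d)$ cubes and $e^{O(\log^2n)}$ possible committees. A region $U$ is specified by a cube and at most $J$ committees, so there are $e^{O(\log^3n)}$ possible regions.

All the functions $g_k$ and $\tilde g_k$ are $C$-Lipschitz. Inside a cube of side $s$, a band of half-width $w\ge0$ around the graph of such a function therefore meets at most

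$$C(s/t)^{d-1}(1+w/t)\tag{8}$$

cubes of side $t\le s$. This follows by counting cubes in each column parallel to the axis of the graph.

### 7.1 Local Fits

**Lemma 1.** *The following event $G$, which depends only on the positions and the noise, holds with high probability.*

*(i) Every cube of side $2^{-J}$ contains at most $C\log n$ sensors. For every cube $Q$ of side $s$, every $h\in\mathcal D$ and every $w\in W$, the set $Q\cap\{h^w=*\}$ contains at most $C(nws^{d-1}+\log n)$ sensors.*

*(ii) Let $U$ be any possible region and $B$ any cube. If $B$ is small, or if $\theta$ is within $1/n$ of a constant template throughout $B$, then the fit of Step 2 satisfies*

$$\sum_{z_i\in B\cap U}\big(f_B(z_i)-\theta(z_i)\big)^2\le T.$$

*Proof.* The sets in (i) have volume at most $1/n$ and $2Kws^{d-1}$ respectively, and there are at most $n^C$ of them. Chernoff's inequality and a union bound give (i).

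For (ii), take norms and inner products over the sensors in $B\cap U$. Condition on the positions. By the Gaussian tail bound and a union bound, with high probability

$$|\langle\zeta,f-f'\rangle|\le C(\log n)^{3/2}\|f-f'\|$$

for all $U$, all $B$ and all $f,f'\in\mathcal D$. With high probability we also have $|x_i'-x_i|\le1/n$ for all $i$.

For any competitor $f$ in the least-squares problem, $\|f_B-f\|^2\le2\langle x'-f,f_B-f\rangle$. Writing $x'-f=(\theta-f)+(x'-x)+\sigma\zeta$ and applying the triangle inequality gives

$$\|f_B-\theta\|\le3\|f-\theta\|+2+C(\log n)^{3/2}.$$

If $B$ is small, with side $t$, take $f=h_B$. By (4), (i) and (3),

$$\|f-\theta\|^2\le1+C(nt^{\alpha+d-1}+\log n)\le C\log n.$$

Otherwise take for $f$ the given constant template, so that $\|f-\theta\|\le1$. In both cases (ii) follows if $C_3$ is large. ∎

### 7.2 Size of the Tree

**Lemma 2.** *On $G$, the following statements hold, with $s_0=c\,\eta^{1/\alpha}$.*

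*(i) A visit to a cube $Q$ of side $s$ chooses a width $w\le w(s)$. It chooses $w=0$ if $Q$ misses $\Gamma$.*

*(ii) Every visited cube has side $s\ge s_0$, and so $n\eta s^{d-1}\ge c$. The visited cubes of side $s$ belong to a deterministic list of at most $Cs^{1-d}$ cubes. Every terminal visit has $w\le\eta$.*

*(iii) In a visit of side $s$, the region $U$ contains $\tilde O(ns^{\alpha+d-1})$ sensors.*

*Proof.* (i) We check that no report rejects $h=h_Q^{w(s)}$. It suffices to consider cubes $B$ that are small, or on which $h$ is a constant other than $*$. By (4), Lemma 1(ii) applies in both cases. It gives

$$\Delta_B(f_B,h)^{1/2}\le\sqrt T+1\le2\sqrt T.$$

So $V$ stays nonempty at width $w(s)$. If $Q$ misses $\Gamma$, then $\theta$ is constant on $Q$, and the same argument applies to the nearest constant template at width $0$.

(ii) Consider a visited cube of side $s<1$. Its parent chose a width greater than $\eta$. By (i), the parent meets $\Gamma$, and $2C_1(2s)^\alpha>\eta$. Thus $s\ge s_0$, and (3) gives $n\eta s^{d-1}\ge c$. These two bounds also hold at the root. By (8), at most $Cs^{1-d}$ cubes of side $s$ have a parent that meets $\Gamma$. Finally, $s_0>2^{-J}$ for large $n$, so a visit is terminal only if $w\le\eta$.

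(iii) This is clear at the root. Otherwise, at least $q/3$ members of the parent's committee abstain at each point of $U$. By Lemma 1(i), the number of sensors in $U$ is at most $C(ns^{\alpha+d-1}+\log n)$. Since $s\ge s_0$, we have $ns^{\alpha+d-1}\ge c\,n\eta s^{d-1}\ge c$, which absorbs the logarithm. ∎

### 7.3 MSE of the Protocol

**Lemma 3.** *With high probability, every visit satisfies $\Delta_Q(\theta,\hat h)=\tilde O(n\eta s^{d-1})$.*

*Proof.* For any committee, with vote $\hat h$, call a cube $B\subset Q$ *plain* if it is small, or if $\theta$ and all the $h_j^w$ are constant on it. Call $B$ *heavy* if it is plain and $\Delta_B(\theta,\hat h)>36T$. We work on $G$.

*No selected cube is heavy for the committee that is drawn.* When Step 3 ends, each report rejects at most a tenth of $V$. By Hoeffding's inequality, a given report rejects more than $q/6$ committee members with probability at most $e^{-2q/225}$. There are at most $Cn^{2d}$ pairs $(Q,B)$. If $C_2$ is large, then with high probability no report in any visit rejects more than $q/6$ members.

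Let $B$ be selected and plain, with a nonempty cluster. Consider a sensor position $z\in B\cap U$ with $\hat h(z)\ne*$. More than $2q/3$ members do not abstain at $z$. Since $\hat h(z)$ is their median, at least half of them satisfy

$$|h_j(z)-f_B(z)|\ge|\hat h(z)-f_B(z)|.$$

At least $q/6$ of these members are not rejected by $(B,f_B)$. Because $B$ is plain, every member that is not rejected has $\Delta_B(f_B,h_j^w)\le4T$. Summing over the sensors gives

$$\Delta_B(f_B,\hat h)\le\frac6q\sum_{j\text{ not rejected}}\Delta_B(f_B,h_j^w)\le24T.$$

Lemma 1(ii) applies to plain cubes. Hence $\Delta_B(\theta,\hat h)\le(1+\sqrt{24})^2T<36T$, and $B$ is not heavy. A cube with an empty cluster is not heavy either.

*There are few heavy cubes.* Condition on the data and on all coins used before this visit. Then $U$ is fixed, and so is the set of heavy cubes of each possible committee. If this set has more than $C_4p^{-1}\log^2n$ elements, the probability that none is selected is at most $e^{-C_4\log^2n}$. Choose $C_4$ large and take a union bound over committees and visits. With high probability, the committee drawn in every visit has at most $C_4p^{-1}\log^2n$ heavy cubes. By Lemma 2(ii), this number is $\tilde O(n\eta s^{d-1})$.

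*There are few cubes that are not plain.* Such a cube is large and meets one of at most $K(2q+1)$ graphs: the graphs of the $g_k$, and the graphs of $\tilde g_k\pm w$ for the members of the committee. By (8), the number of these cubes is at most

$$Cq\sum_{t>\ell,\ t\text{ dyadic}}(s/t)^{d-1}\le Cq\,(s/\ell)^{d-1}=Cq\,n\eta s^{d-1}.$$

*Conclusion.* Starting from $Q$, split every cube that is heavy or not plain, unless its side is $2^{-J}$. By the two counts above, this partitions $Q$ into $\tilde O(n\eta s^{d-1})$ cubes. Each of them is either plain and not heavy, or contains at most $C\log n$ sensors. Each therefore contributes at most $CT$ to $\Delta_Q(\theta,\hat h)$. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 1 and 3. A terminal visit has $w\le\eta$. As in the proof of Lemma 2(iii), its region $U'$ then contains $\tilde O(n\eta s^{d-1})$ sensors, and the squared error at each of them is at most $1$. Add these errors to those of Lemma 3. There are at most $Cs^{1-d}$ visits for each of the $J+1$ values of $s$, so

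$$\frac1n\sum_{i=1}^n\big(\hat\theta(z_i)-\theta(z_i)\big)^2=\tilde O(\eta).\tag{9}$$

By Lemma 2, $\hat\theta$ is specified by $O(\eta^{-(d-1)/\alpha})$ cubes and committees. It thus belongs to a deterministic family $\mathcal C$ of $[-1,1]$-valued functions, and (3) gives $\log|\mathcal C|=\tilde O(n\eta)$.

Fix $f\in\mathcal C$ and let $\mu=\int(f-\theta)^2$. Since $(f-\theta)^2\le4$, Chernoff's inequality shows that the average of $(f-\theta)^2$ over the sensors is below $\mu/2$ with probability at most $e^{-n\mu/32}$. By a union bound, with high probability every $f\in\mathcal C$ satisfies

$$\int(f-\theta)^2\le\frac2n\sum_i\big(f(z_i)-\theta(z_i)\big)^2+\frac{C(\log|\mathcal C|+\log n)}n.$$

With (9), this gives $\int(\hat\theta-\theta)^2=\tilde O(\eta)$. The exceptional events contribute $O(n^{-d-2})$ to the MSE. ∎

### 7.4 Energy of the Protocol

We prove Proposition 4 and the upper bound in Proposition 3.

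**Tours.** Order the sensors by a depth-first traversal of the dyadic tree, continued below side $2^{-J}$ to break ties. Suppose that we traverse $m$ sensors of a cube of side $s$ in this order. Charge each step to the smallest dyadic cube containing both of its ends. A step charged to a cube of side $t$ has length at most $\sqrt d\,t$, and no cube is charged more than $2^d$ times. The total length is therefore at most

$$\sqrt d\sum_{t\le s,\ t\text{ dyadic}}t\min\{m,2^d(s/t)^d\}\le Cs\,m^{(d-1)/d}.\tag{10}$$

In a visit, let $m$ be the sum of the sizes of the selected clusters. Each sensor lies in at most $J+1$ cubes. Condition on the data and on all earlier coins. On $G$, Lemma 2(iii) gives

$$\mathbb Em\le(J+1)\,p\cdot\tilde O(ns^{\alpha+d-1})=\tilde O(s^\alpha/\eta).\tag{11}$$

**Point-to-point model.** The destination issues a token of $\tilde O(1)$ bits. It contains $Q$, the committees that define $U$, the current width, the reports used so far at that width, and a running sum. From the token and the shared coins, its holder can compute $V$ and all the selected clusters.

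In one *pass*, for each cube size in turn, the token travels from the destination through all sensors of the selected clusters of that size, in depth-first order, and returns. The last sensor of each cluster is its clusterhead.

The first pass forms the reports. In a small cluster, each sensor sends $x_i'$ to the clusterhead, over a distance at most $\sqrt d\,\ell$. In a large cluster the token accumulates the sum of the $x_i'$, which determines the best constant fit. Each later pass collects one report that rejects more than a tenth of $V$, or finds that there is none. Step 3 takes $O(\log^2n)$ passes, and the destination performs Steps 4 and 5.

A visit thus uses $\tilde O(1)$ out-of-network bits. By (10), its in-network cost is $\tilde O(m\ell+sm^{(d-1)/d})$. By (11) and Jensen's inequality, the conditional expectation of this cost on $G$ is

$$\tilde O\Big(\ell\,s^\alpha/\eta+s\,(s^\alpha/\eta)^{(d-1)/d}\Big).\tag{12}$$

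**Broadcast model.** Write $\rho=\rho(\eta)=\max\{\ell,n^{-1/d}\}$. The destination announces $Q$ and $U$. The selected clusters then form their reports separately, on a schedule that every node can compute. Small clusters proceed as before. A large cluster passes a running sum through its own sensors in depth-first order.

Small clusters, and steps charged to cubes of side at most $\rho$, cost $\tilde O(m\rho)$ in total. A cube of side $t>\rho$ is charged only if it meets $U$, and then at most $2^d$ times for each selected cube containing it. Its expected number of charges is $\tilde O(p)$.

Except at the root, $U$ is covered by $qK$ bands of half-width $O(s^\alpha)$. By (8), it meets $\tilde O\big((s/t)^{d-1}(1+s^\alpha/t)\big)$ cubes of side $t$. This count is also valid at the root. Since $p\le(\ell/s)^{d-1}$, the expected cost charged to cubes of side $t>\rho$ is

$$\tilde O\Big(t(\ell/t)^{d-1}+\frac{s^\alpha}{n\eta t^{d-1}}\Big)=\tilde O\Big(\ell+\frac{s^\alpha n^{-1/d}}\eta\Big).$$

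Sum over $t$, and use (11) and $s^\alpha/\eta\ge c$. The conditional expected in-network cost of the visit is then

$$\tilde O(\rho\,s^\alpha/\eta).\tag{13}$$

In Step 3 the clusterheads take turns in fixed slots. A clusterhead transmits only if its report rejects more than a tenth of the current $V$, and the destination rebroadcasts that report before the next turn. A width is finished after a full round of silence. This uses $\tilde O(1)$ out-of-network bits and no in-network energy.

**Summation.** On $G$ there are $O(\eta^{-(d-1)/\alpha})$ visits, which gives the out-of-network bound.

For the in-network cost, multiply (12) or (13) by $Cs^{1-d}$ and sum over dyadic $s\in[s_0,1]$. Each resulting term is a multiple of a power of $s$, so it is largest at an endpoint. At $s=s_0$ every term is $\tilde O(\eta^{-(d-1)/\alpha})$. At $s=1$ we obtain $\tilde O(\ell/\eta+\eta^{-(d-1)/d})$ from (12) and $\tilde O(\rho/\eta)$ from (13). These are the stated bounds.

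Every execution has $O(n^d)$ visits, each using $\tilde O(n)$ slots and bits. The protocol therefore fits in $n^{d+2}$ slots, and the complement of $G$ contributes $O(1)$ to the expected energy. ∎

### 7.5 Cost of Description

We begin with two facts that are valid in both models. From here on, $\|\cdot\|$ is the $L^2$ norm on the unit cube.

First, let $\Pi$ be a random set of messages containing $|\Pi|$ bits in total, recorded with their slots, senders and receivers. Each message is nonempty, and its labels take $O(\log n)$ bits. So $\Pi$ has a prefix-free encoding of length at most $C(1+|\Pi|)\log n$. Under any distribution,

$$H(\Pi)\le C(1+\mathbb E|\Pi|)\log n.\tag{14}$$

This accounts for all information conveyed by timing and silence.

Second, for every function $f$ and set $A$,

$$\|f\|^2+\|f-\mathbf 1_A\|^2\ge\tfrac12\operatorname{vol}(A).\tag{15}$$

Take a slab $A$ of volume at least $32\varepsilon$. Run a protocol on the fields $0$ and $\mathbf 1_A$ with the same positions, noise and $\omega$. If $\mathcal E_{\rm out}<1/4$, then with probability at least $1/2$ the destination receives nothing in either run and gives the same output in both. By (15), the two MSEs then sum to at least $8\varepsilon$. Hence MSE at most $\varepsilon$ on these two fields implies

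$$\mathcal E_{\rm out}\ge1/4.\tag{16}$$

*Proof of the lower bound in Proposition 3.* Fix a smooth nonzero function $\psi\ge0$ supported in $(0,1)^{d-1}$. For an integer $m$, consider the indicators of the regions below the graphs

$$g_\beta(v)=\tfrac12+c\,m^{-\alpha}\sum_{j\in\{0,\dots,m-1\}^{d-1}}\beta_j\,\psi(mv-j),\qquad\beta_j\in\{0,1\}.$$

For small $c$ these fields lie in $\mathcal F_\alpha$. The Varshamov–Gilbert lemma [17] states that, for $k\ge8$, there are at least $2^{k/8}$ binary words of length $k$ at pairwise Hamming distance at least $k/8$. Taking $k=m^{d-1}$ gives that many fields at pairwise squared distance at least $c'm^{-\alpha}$. Let $m$ be the largest integer with $c'm^{-\alpha}\ge16\varepsilon$.

Draw $\theta$ uniformly from these fields, and let $\Pi$ be the set of messages received by the destination. By Markov's inequality, the field nearest to $\hat\theta$ is $\theta$ with probability at least $3/4$. Fano's inequality gives

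$$H(\Pi\mid z_1,\dots,z_n,\omega)\ge\big(\tfrac3{32}m^{d-1}-1\big)\log2\ge c\,\varepsilon^{-(d-1)/\alpha}.$$

Now apply (14) and (16). ∎

### 7.6 Cost of Corroboration

Fix the positions and $\omega$, and partition the sensors into *cells*. Let $\Pi$ consist of all messages sent by a sensor to another cell or to the destination. The destination's own transmissions and its output are functions of $\Pi$. Its transmissions are not counted in $|\Pi|$.

Let $A_1,\dots,A_m$ be disjoint sets. Let $P_0$ be the law of the measurements under the zero field, and $P_u$ their law under $\mathbf 1_{A_u}$. A superscript $\Pi$ denotes the induced law of $\Pi$.

**Lemma 4.** *Suppose that no cell contains more than $\kappa\ge1$ sensors from any one set $A_u$. Then*

$$\frac1m\sum_{u=1}^m\mathrm{TV}\big(P_0^\Pi,P_u^\Pi\big)\le\frac4n+\left(\frac{CM^3\,(1+\mathbb E_0|\Pi|)\log n}m\right)^{1/2},$$

*where $M=\exp\big(C(\kappa+\sqrt{\kappa\log n})\big)$.*

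*Proof.* *Product structure.* Let $\pi$ be a possible value of $\Pi$. Feed cell $j$ the messages addressed to it in $\pi$, together with those that the destination sends it in response to $\pi$. Let $R_j(\pi)$ be the set of measurement vectors of the cell for which it then emits exactly the messages that $\pi$ attributes to it. By induction on the slots,

$$\{\Pi=\pi\}=\prod_jR_j(\pi).\tag{17}$$

*Truncation.* Let $x_{uj}$ be the vector of measurements taken in $A_u$ by cell $j$. We consider only nonempty groups $x_{uj}$, of which there are at most $n$. For a group of size $k$, let $S_{uj}$ be the sum of its entries divided by $\sigma\sqrt k$, and put $\mu_{uj}=\sqrt k/\sigma$. The variable $S_{uj}$ is $\mathcal N(\mu_{uj},1)$ under $P_u$, and $\mathcal N(0,1)$ under each of the other laws.

Let $\mu=\sqrt\kappa/\sigma$ and $\tau=\mu+2\sqrt{\log n}$. For $0\le u\le m$, let $\bar P_u$ be $P_u$ conditioned on all the normalized group sums lying in $[-\tau,\tau]$. This event has probability at least $1-2/n$, so

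$$\mathrm{TV}(P_u,\bar P_u)\le2/n,\qquad\bar{\mathbb E}_0|\Pi|\le2\,\mathbb E_0|\Pi|.\tag{18}$$

The groups remain independent under each $\bar P_u$. Moreover, $d\bar P_u/d\bar P_0=\prod_j\Lambda_{uj}$, where $\Lambda_{uj}$ equals $\exp(\mu_{uj}S_{uj}-\mu_{uj}^2/2)$ times a normalizing constant in $[1/2,2]$. Thus $\bar{\mathbb E}_0\Lambda_{uj}=1$. Choose the constant in $M$ so that $M\ge2e^{\mu\tau+\mu^2/2}$. Then $1/M\le\Lambda_{uj}\le M$.

*Information about one alternative.* Put $\xi_{uj}(\pi)=\bar{\mathbb E}_0[\Lambda_{uj}\mid\Pi=\pi]$. By (17) and independence of the cells,

$$\frac{\bar P_u(\Pi=\pi)}{\bar P_0(\Pi=\pi)}=\prod_j\xi_{uj}(\pi).$$

Each $\xi_{uj}$ has mean $1$ and is at least $1/M$. The inequality $-\log\xi\le(1-\xi)+(1-\xi)^2/\xi$ therefore gives

$$\mathrm{KL}\big(\bar P_0^\Pi\,\|\,\bar P_u^\Pi\big)=-\sum_j\bar{\mathbb E}_0\log\xi_{uj}\le M\sum_j\bar{\mathbb E}_0(1-\xi_{uj})^2.$$

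The quantity $|1-\xi_{uj}(\pi)|$ is at most $M$ times the total variation distance between the law of $x_{uj}$ given $\Pi=\pi$ and its unconditional law. Pinsker's inequality yields

$$\mathrm{KL}\big(\bar P_0^\Pi\,\|\,\bar P_u^\Pi\big)\le\frac{M^3}2\sum_jI(\Pi;x_{uj}),$$

where mutual information is computed under $\bar P_0$.

*Summation over alternatives.* Since the groups are independent, $\sum_{u,j}I(\Pi;x_{uj})\le H(\Pi)$. Pinsker's and Jensen's inequalities give

$$\frac1m\sum_u\mathrm{TV}\big(\bar P_0^\Pi,\bar P_u^\Pi\big)\le\Big(\frac{M^3H(\Pi)}{4m}\Big)^{1/2}.$$

Apply (14) under $\bar P_0$, and then (18). ∎

*Proof of Theorem 5(a).* Let $m=\lfloor1/(32\varepsilon)\rfloor$ and $\delta=1/m$, so that $32\varepsilon\le\delta\le64\varepsilon$. Take

$$A_u=\{y:(u-1)\delta<y_d\le u\delta\},\qquad1\le u\le m.$$

By Markov's inequality, the event $\|\hat\theta\|^2>\delta/4$ has probability at most $1/8$ under the zero field. It has probability at least $7/8$ under each $\mathbf 1_{A_u}$, because its complement forces $\|\hat\theta-\mathbf 1_{A_u}\|^2\ge\delta/4$.

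Put

$$\lambda=e^{-(\log n)^{2/3}},\qquad b=\lambda\rho(\varepsilon)/64,\qquad\kappa=\lceil2(\log n)^{1/3}\rceil.$$

Form the cells from a grid of side $b$, with a uniform random shift independent of everything else. The intersection of a grid cube with a slab has volume at most $b^{d-1}\min\{b,\delta\}$. This is at most $\lambda/n$, whichever term attains the maximum in (1).

Consequently, a given sensor shares both its cell and its slab with $\kappa$ or more other sensors with probability at most $\lambda^\kappa\le n^{-2}$. The hypothesis of Lemma 4 thus holds with probability at least $1-1/n$, and $\log M\le C(\log n)^{2/3}$.

Average Lemma 4 over the positions, $\omega$ and the shift. The test above and Jensen's inequality give

$$\frac34\le\frac5n+\left(\frac{CM^3(1+\mathbb E_0|\Pi|)\log n}m\right)^{1/2},$$

where $\mathbb E_0$ now includes this averaging. Hence

$$1+\mathbb E_0|\Pi|\ge\varepsilon^{-1}e^{-C(\log n)^{2/3}}.\tag{19}$$

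The execution of the protocol does not depend on the shift. Two sensors at distance $t$ lie in different cells with probability at most $d\,t/b$. Therefore

$$\mathbb E_0|\Pi|\le\mathcal E_{\rm out}+d\,\mathcal E_{\rm in}/b.\tag{20}$$

Combining (16), (19) and (20), and absorbing the factor $1/\lambda$, proves (7). ∎

**Remark (the lattice).** Place the sensors at $(i/N,j/N)$ for $0\le i,j<N$, with $n=N^2$, and average the squared error over the sensor sites as in [12]. Let $\nu\ge2$ divide $N$. For each integer $u$ with $N-1\le u\le\nu(N-1)$, the sites with $i+\nu j=u$ are those in a thin strip between two parallel lines. There are at least $\nu N/4$ of these disjoint strips, and each contains exactly $N/\nu$ sites.

A half-open grid square of side $b=\nu/N$ contains at most one site of each strip. The proof above therefore applies with $\kappa=1$ and $\delta=1/(\nu N)$. Any protocol with MSE at most $\varepsilon=\delta/32$ on these strips and on the zero field needs energy at least $e^{-C\sqrt{\log n}}/(n\varepsilon^2)$.

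### 7.7 Cost of Comparison

*Proof of Theorem 5(b).* Let $\mathcal E$ be the worst-case expected energy. Put $b=(16\varepsilon)^{1/d}$ and $m=(\lfloor1/b\rfloor-1)^d$. Take a cubical array of $m$ adjacent cubes of side $b$ with a corner at the origin, and translate it by a uniform vector in $[0,b)^d$. Let $A$ be one of these cubes, chosen uniformly. It lies in the unit cube, and $\mathbf 1_A\in\mathcal F_\alpha$.

Run the protocol on the three fields $0$, $1$ and $\mathbf 1_A$, with the same positions, noise and $\omega$. Say that $A$ is *isolated* in a run if no message has exactly one end among the sensors in $A$.

The first two runs do not depend on $A$. In them, a message between sensors at distance $t$ has exactly one end in $A$ with probability at most $2d\,t/(bm)$. For a message to or from the destination, this probability is at most $1/m$. So in each of these two runs, $A$ fails to be isolated with probability at most $2d\,\mathcal E/(bm)$.

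Suppose that $\mathcal E\le bm/(8d)$. Then with probability at least $1/2$, the cube $A$ is isolated in both runs. On that event, induction on the slots determines the third run: the sensors in $A$ behave as under the field $1$, and all other nodes behave as under the field $0$. The destination therefore gives the same output under $0$ and $\mathbf 1_A$.

By (15), the MSE under $0$ plus the average MSE under $\mathbf 1_A$ is at least $b^d/4=4\varepsilon$. This contradicts the assumed accuracy. Hence $\mathcal E>bm/(8d)\ge c\,\varepsilon^{-(d-1)/d}$. ∎

## References

[1] E. Arias-Castro, E. J. Candès, and A. Durand. Detection of an anomalous cluster in a network. *Ann. Statist.*, 39, 2011. arXiv:1001.3209.

[2] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. In *Proc. COLT*, 2012. arXiv:1204.3514.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 68, 2004.

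[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proc. STOC*, 2016. arXiv:1506.07216.

[5] R. Castro, R. Willett, and R. Nowak. Faster rates in regression via active learning. In *Proc. NIPS*, 2005.

[6] D. Donoho. Wedgelets: Nearly minimax estimation of edges. *Ann. Statist.*, 27:859–897, 1999.

[7] P. Grover. Information friction and its implications on minimum energy required for communication. *IEEE Trans. Inform. Theory*, 61, 2015.

[8] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[9] A. Korostelev. On minimax rates of convergence in image models under sequential design. *Statist. Probab. Lett.*, 43, 1999.

[10] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

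[11] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[12] R. Nowak and U. Mitra. Boundary estimation in sensor networks: Theory and methods. In *Proc. IPSN*, 2003.

[13] R. Nowak, U. Mitra, and R. Willett. Estimating inhomogeneous fields using wireless sensor networks. *IEEE J. Sel. Areas Commun.*, 22(6):999–1006, 2004.

[14] L. K. Platzman and J. J. Bartholdi. Spacefilling curves and the planar travelling salesman problem. *J. ACM*, 36, 1989.

[15] R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *Proc. AAAI*, 1988.

[16] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Proc. NIPS*, 2014.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] R. Willett, A. Martin, and R. Nowak. Backcasting: Adaptive sampling for sensor networks. In *Proc. IPSN*, 2004.

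[19] V. Yang. Spatial communication complexity of agnostic halfspace learning. arXiv:2612.31662, 2026.
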